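\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\sol}{\theta_{\mathrm{sol}}}
\newcommand{\Bsol}{B_{\mathrm{sol}}}
\newcommand{\solve}{\mathtt{Solve}_{\mathtt{LP}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Analysis of Randomized Constraints Consensus\\ for Distributed Robust Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chamanbaz, Notarstefano and Bouffanais on randomized constraints consensus, an algorithm for uncertain linear programs over directed, time-varying networks. The proof orders the candidate points themselves, rather than their costs. One inequality in this order yields the common limit, the stopping rule, and the fact that every node has verified the returned point. One union bound then yields probabilistic feasibility and optimality. The published statement needs a numerical correction: the constant $2.3$ in its sample bound is a truncation of $\ln\zeta(1.1)=2.359\ldots$. With the exact constant we obtain the stated confidence $1-\delta$. With $2.3$ we obtain $1-1.062\,\delta$, and an example shows that $1-\delta$ is false. As a complement, we prove that the algorithm stops almost surely when the sample sizes grow logarithmically.
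\end{abstract}

\section{Introduction}

In distributed robust optimization, processors have to agree on a decision although each of them knows only part of the uncertain constraints. In \citet{NB}, deterministic problems are solved by exchanging bases between neighbors. The value of each basis grows monotonically, and on a fixed graph a node may halt once this value has been constant for $2\,\mathrm{diam}+1$ rounds. In \citet{Oishi} and \citet{DSP}, a single processor handles uncertainty by testing successive candidates on random samples of slowly increasing size. This validation scheme is developed further in \citet{Alamo} and \citet{TAC}. In \citet{Margellos}, the accuracy and confidence levels of a sampled program are divided among the agents of a network.

These ideas are combined in the randomized constraints consensus algorithm of \citet{CNB}. Their Theorem~1 states that the local costs increase to a common limit, that a local rule detects consensus, and that the returned point is probabilistically feasible and optimal. Its proof follows costs along time-dependent paths \citep{Hendrickx}, distinguishes two cases, and identifies the limits by a contradiction argument modeled on \citet{Burger}. It then imports a validation theorem for each node and merges the resulting confidence statements. In \citet{CNSB}, the result is extended to mixed-integer programs, with the same sample bound.

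The main contribution of this paper is a shorter proof of that theorem, in which the algorithm is treated as maximum consensus for a partial order on points. Compared with the 2017 proof, it has three advantages. First, one inequality, \eqref{eq:flood} below, replaces the paths, the case distinction and the contradiction argument. Second, the probabilistic part is a single sum over all verifications in the network, and no validation theorem is invoked. Third, the same inequality gives two facts that the stopping rule needs and the original proof does not establish: agreement persists until the nodes stop, and every node has verified the returned point.

The ingredients are classical. The order is a variant of the lexicographic order used to cast linear programs as abstract programs, and the round trip from a node back to itself is the halting argument of \citet{NB}. The spreading argument is the usual one for flooding \citep{Lynch}. The sum over verifications is that of \citet{Oishi}; see also \citet[Property~1]{Alamo}.

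We depart from the published statement in one respect. Its sample bound is derived from \citet[Eq.~(10)]{TAC}, which gives the constant $\ln\zeta(1.1)=2.359\ldots$, where $\zeta$ is the Riemann zeta function. The constant is printed as $2.3$, and with that value the two probabilistic claims are false. We therefore leave the constant free. This proves the intended theorem, and also the best possible confidence factor for the printed bound.

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the problem and the algorithm. Section~\ref{sec:analysis} contains the theorem and its complete proof. Section~\ref{sec:complements}, which is not needed for that proof, gives the counterexample and treats termination.

\section{Problem Formulation}\label{sec:problem}

The nodes $\VV=\{1,\ldots,n\}$ are to solve
\begin{equation}\label{eq:LP}
\min_{\theta\in\RR^d}\ c^T\theta\quad\text{subject to}\quad A_i(q)\theta\le b_i(q)\quad\forall q\in\QQ,\ i\in\VV .
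\end{equation}
Node $i$ knows $c$ and its own $m_i\ge d$ inequalities, whose coefficients are Borel functions of $q$. The set $\QQ$ carries a probability measure $\PP$ and contains the nominal value $0$.

\begin{assumption}[Non-degeneracy]\label{as:unique}
Problem \eqref{eq:LP} is feasible, and the nominal problem of each node has finite cost. Every subproblem of \eqref{eq:LP} with finitely many constraints and finite cost has a unique minimum point.
\end{assumption}

The first sentence is implicit in \citet{CNB}, where the nominal problems are solved at initialization and the optimal cost of \eqref{eq:LP} serves as an upper bound. The second follows from their non-degeneracy assumption.\footnote{They require uniqueness when there are at least $d$ constraints. This excludes smaller subproblems of finite cost. Indeed, complete such a subproblem to $d$ constraints, and take $v\ne0$ orthogonal to the first $d-1$ normals. Then $c^Tv=0$, and one of the directions $\pm v$ respects the last constraint, so there is a ray of minimum points.} We do not need their condition on the number of active constraints.

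Communication follows a given sequence of directed graphs $(\VV,\EE(t))$, where $(i,j)\in\EE(t)$ means that $j$ hears from $i$ in round $t$.

\begin{assumption}[Uniform joint strong connectivity]\label{as:graph}
For some integer $L\ge1$, the edges of any $L$ consecutive rounds form a strongly connected graph on $\VV$.
\end{assumption}

\noindent\textbf{Notation.}
For a collection $H$ of half-spaces, $\HH$ is their intersection and $J(H)=\inf\{c^T\theta:\theta\in\HH\}$. The constraints of node $i$ at $q$ are $H^i(q)$, and $H(q)=\bigcup_iH^i(q)$. The violation probabilities of a point $x$ are
\[
V_i(x)=\PP\{q:x\notin\HH^i(q)\},\qquad V(x)=\PP\{q:x\notin\HH(q)\}\le\sum_{i=1}^nV_i(x).
\]
We put $D=(n-1)L$. For a fixed graph, $D$ may instead be taken to be the diameter.

\section{Randomized Constraints Consensus}\label{sec:algorithm}

A \emph{basis} of $H$ is a minimal subset $B\subseteq H$ with $J(B)=J(H)$. The primitive $\solve(H,c)$ returns the minimum point of $H$ and a basis, selected by a fixed measurable rule. Node $i$ has levels $\varepsilon_i\in(0,1)$ and $\delta_i>0$, and uses sample sizes
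\begin{equation}\label{eq:M}
M^i_k\ \ge\ \frac{a+1.1\ln k+\ln(1/\delta_i)}{\ln\bigl(1/(1-\varepsilon_i)\bigr)},\qquad k=1,2,\ldots,
\end{equation}
where $a$ is a constant. With $a=2.3$, Algorithm~\ref{alg} is the algorithm printed in \citet{CNB}.

\begin{algorithm}[ht]
\caption{Randomized constraints consensus at node $i$}\label{alg}
\textbf{Initialization:} $[\theta^i(1),B^i(1)]=\solve(H^i(0),c)$.

\textbf{Round $t=1,2,\ldots$:}
\begin{enumerate}
\item \textbf{Verification.} If $t>1$ and $\theta^i(t)=\theta^i(t-1)$, skip this step and put $C^i(t)=\emptyset$. Otherwise, if this is the node's $k$th verification, draw $M^i_k$ fresh independent samples from $\PP$. If $\theta^i(t)\in\HH^i(q)$ for every sample $q$, \emph{accept} $\theta^i(t)$ and put $C^i(t)=\emptyset$. If not, put $C^i(t)=H^i(q)$ for the first sample at which this fails.
\item \textbf{Optimization.} Exchange bases and compute
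\[
[\theta^i(t+1),B^i(t+1)]=\solve\Bigl(C^i(t)\cup B^i(t)\cup\bigcup_{(j,i)\in\EE(t)}B^j(t),\ c\Bigr).
\]
If the candidate has not changed for $2nL+1$ rounds and $C^i(t)=\emptyset$, stop and return it.
\end{enumerate}
\end{algorithm}

Each local problem is feasible because \eqref{eq:LP} is, and has finite cost because it contains the previous basis. So the algorithm is well defined. Since $\theta^i(t)\in\BB^i(t)$ and $c^T\theta^i(t)=J(B^i(t))$, Assumption~\ref{as:unique} gives
\begin{equation}\label{eq:unique}
\theta^i(t)\ \text{is the only minimum point of $c^T\theta$ on }\BB^i(t).
\end{equation}
A node that has stopped retains its candidate and its basis.

\section{Analysis of the Algorithm}\label{sec:analysis}

We write $\Pr$ for probability with respect to the samples of all nodes.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:unique} and~\ref{as:graph}, put $\varepsilon=\sum_i\varepsilon_i$, $\delta=\sum_i\delta_i$ and $\kappa=e^{-a}\zeta(1.1)$. Then:
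\begin{enumerate}
\item $J(B^i(t+1))\ge J(B^i(t))$ for all $i$ and $t$.
\item The costs $J(B^i(t))$, $i\in\VV$, converge to the same finite limit.
\item If $\theta^i(s)=\cdots=\theta^i(s+2D+1)=\sol$ for some $i$ and $s$, then $\theta^j(t)=\sol$ for all $j\in\VV$ and $t\ge s+D$. In particular, this applies after $2nL+1$ rounds without change, or $2\,\mathrm{diam}+1$ such rounds on a fixed graph.
\item $\Pr\bigl\{\text{a point $\sol$ is returned and }V(\sol)>\varepsilon\bigr\}\le\kappa\delta$.
\item If $\Bsol$ denotes a basis held with $\sol$, then
\[
\Pr\Bigl\{\text{a point $\sol$ is returned and }\PP\{q:J(\Bsol\cup H(q))>J(\Bsol)\}>\varepsilon\Bigr\}\le\kappa\delta .
\]
\end{enumerate}
For $a=\ln\zeta(1.1)$, the confidence in \textup{(iv)} and \textup{(v)} is thus $1-\delta$. For $a=2.3$ it is $1-\kappa\delta$ with $\kappa=1.0611\ldots$.
\end{theorem}

We analyze the run in which the instruction to stop is ignored; the proof of (iii) shows that this changes no candidate. Define a partial order on $\RR^d$ by
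\[
x\preceq y\quad\Longleftrightarrow\quad x=y\ \text{ or }\ c^Tx<c^Ty .
\]

\noindent\textbf{Proof of the first statement.}
By \eqref{eq:unique}, $\theta^i(t)\preceq y$ for every $y\in\BB^i(t)$. A node's new candidate satisfies its own basis and all those it receives. Hence
\begin{equation}\label{eq:step}
\theta^i(t)\preceq\theta^j(t+1)\qquad\text{if $j=i$ or $(i,j)\in\EE(t)$.}
\end{equation}
The case $j=i$ gives (i).

\medskip\noindent\textbf{Proof of the second and third statements.}
Fix $i$ and $s$, and for $t\ge s$ consider the set $\{j:\theta^i(s)\preceq\theta^j(t)\}$. It contains $i$. By \eqref{eq:step}, it loses no node and absorbs its out-neighbors in each round. Until it equals $\VV$, some edge leaves it within any $L$ rounds, so it is all of $\VV$ after $(n-1)L$ rounds. On a fixed graph, $\mathrm{diam}$ rounds suffice. Thus
\begin{equation}\label{eq:flood}
\theta^i(s)\preceq\theta^j(s+D)\qquad\text{for all }i,j,s .
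\end{equation}
The costs are non-decreasing and bounded by the cost of any feasible point of \eqref{eq:LP}, so they converge. Letting $s\to\infty$ in \eqref{eq:flood} shows that each limit is at most every other. This is (ii).

Under the hypothesis of (iii), \eqref{eq:step} and \eqref{eq:flood} give, for every $j$,
\begin{equation}\label{eq:chain}
\sol=\theta^i(s)\preceq\theta^j(s+D)\preceq\theta^j(s+D+1)\preceq\theta^i(s+2D+1)=\sol ,
\end{equation}
so all these points coincide. In round $s+D+1$, therefore, no node verifies and $\sol$ satisfies every basis. It is then feasible for each local problem, and by \eqref{eq:unique} it is again the solution. This repeats in every later round, whichever bases are received, and so whether or not nodes have stopped.

\medskip\noindent\textbf{Proof of the fourth statement.}
Every node $j$ has accepted $\sol$. Indeed, by \eqref{eq:chain} it holds $\sol$ in two or more consecutive rounds. It verified $\sol$ in the first of these, and a failed verification would have excluded $\sol$ from the next local problem.

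Call a verification by node $j$ \emph{wrong} if it accepts a point $x$ with $V_j(x)>\varepsilon_j$. The point is fixed before the samples are drawn, so, given the past, the $k$th verification accepts it with probability $(1-V_j(x))^{M^j_k}$. By \eqref{eq:M},
\begin{equation}\label{eq:sum}
\Pr\{\text{some verification is wrong}\}\le\sum_{j=1}^n\sum_{k\ge1}(1-\varepsilon_j)^{M^j_k}\le\sum_{j=1}^n\sum_{k\ge1}\frac{e^{-a}\delta_j}{k^{1.1}}=\kappa\delta .
\end{equation}
If no verification is wrong, then $V(\sol)\le\sum_jV_j(\sol)\le\varepsilon$.

\medskip\noindent\textbf{Proof of the fifth statement.}
If $\sol\in\HH(q)$, then $J(\Bsol\cup H(q))\le c^T\sol=J(\Bsol)$. The event in (v) is therefore contained in the event in (iv). \hfill$\blacksquare$

\begin{remark}[Other domains]
The proof uses linearity only to know that the local problems have solutions satisfying \eqref{eq:unique}. Whenever they do, it applies unchanged with $\theta$ restricted to a fixed set $\Theta$, for instance a mixed-integer one.
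\end{remark}

\section{Sharpness and Termination}\label{sec:complements}

We first show that the factor $\kappa$ cannot be lowered. Since $\kappa>1$ for $a=2.3$, the printed bound does not give confidence $1-\delta$.

\begin{proposition}\label{prop:sharp}
Let $M^i_k$ be the least integers satisfying \eqref{eq:M}. For every $n$ and every $\kappa'<\kappa$, there are levels $\varepsilon_i,\delta_i$ and an instance satisfying Assumptions~\ref{as:unique} and~\ref{as:graph} for which the events in \textup{(iv)} and \textup{(v)} have probability greater than $\kappa'\delta$.
\end{proposition}

\noindent\textbf{Proof.}
Take $\varepsilon_1=\delta_1=\eta$ and $\varepsilon_i=\delta_i=\eta'$ for $i\ge2$, with $\varepsilon<1$. Fix $K\ge1$ and a large $d>K$. Let $\QQ=\{0,u_1,\ldots,u_d\}\subset\RR^d$, where $u_\ell$ has $\ell$th entry $1$ and all other entries $-\ell$. Give each $u_\ell$ probability $\varepsilon/(d-K)$, and give $0$ the remaining mass. Use the complete graph, $c=(1,\ldots,1)^T$, and the componentwise constraints
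\[
H^i(q):\qquad\theta\ge q-2d(i-1)c .
\]
These are pairwise distinct lower bounds on single coordinates. A subproblem of finite cost therefore has one minimum point and exactly $d$ active constraints, as \citet{CNB} require.

Node 1 starts at $0$, and each of its failed verifications changes one coordinate from $0$ to $1$. What it receives never affects its candidate: the constraints of the other nodes are slack, and it already satisfies its own earlier ones. For $k\le K$, its $k$th candidate has violation probability
\[
v_k=\varepsilon\,\frac{d-k+1}{d-K}>\varepsilon ,
\]
and every violation raises the cost. Once accepted, a candidate is kept and returned. Both events thus have probability at least
\[
1-\prod_{k\le K}\bigl(1-(1-v_k)^{M^1_k}\bigr)\ \ge\ 1-\exp\Bigl(-\sum_{k\le K}(1-v_k)^{M^1_k}\Bigr).
\]
As $d\to\infty$ and $\eta'\to0$, we have $v_k\to\eta$ and $\delta\to\eta$. By minimality of $M^1_k$,
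\[
(1-\eta)^{M^1_k}\ge(1-\eta)\,\eta\,e^{-a}k^{-1.1}.
\]
Letting $K\to\infty$ next, the lower bound tends to at least $1-\exp(-\kappa\eta(1-\eta))$. This exceeds $\kappa'\eta$ when $\eta$ is small. \hfill$\blacksquare$

\begin{remark}[Size of the defect]
The truncation is harmless in practice. Since $\sum_{k\le10^{12}}k^{-1.1}<9.96<e^{2.3}$, the sum \eqref{eq:sum} gives the bound $\delta$ for $a=2.3$ if one counts only outputs obtained within $10^{12}$ verifications per node.
\end{remark}

We turn to termination. The statement in \citet{CNB} presupposes an output, and our (iv) and (v) bound the probability of returning a bad one. Under \eqref{eq:M} alone, one can assert neither termination nor a guarantee conditional on termination. To see this, let $n=d=1$ and minimize $\theta$ subject to $\theta\ge q$, with $q$ uniform on $[-1,1]$. The first candidate $0$ is accepted with probability $\rho=2^{-M^1_1}$, and all later candidates are almost surely below $1$. By dominated convergence, $M^1_2,M^1_3,\ldots$ can be chosen successively so large that the $k$th verification takes place and succeeds with probability at most $2^{1-k}\rho$. The algorithm then stops with probability at most $2\rho$. Given that it stops, it returns $0$ with probability at least $1/2$, although $V(0)=1/2$.

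For the least admissible sample sizes, \citet{CNSB} observe termination in simulations, note that they have no guarantee of it, and modify the algorithm to enforce it. The next result, which we have not seen elsewhere, shows that for linear programs it holds almost surely. With these sample sizes, therefore, the algorithm stops \emph{and} returns a point with $V(\sol)\le\varepsilon$ with probability at least $1-\kappa\delta$, and likewise for (v).

\begin{proposition}\label{prop:stop}
Under Assumptions~\ref{as:unique} and~\ref{as:graph}, if $M^j_k=O(\ln k)$ as $k\to\infty$ for every $j$, then every node stops almost surely.
\end{proposition}

\noindent\textbf{Proof.}
Fix a node $i$ and again ignore the instruction to stop. For a large integer $b$, put $T_0=b$ and $T_p=T_{p-1}^{4d+1}$ for $1\le p\le d$. In each round $t\le T_d$, let every node $j$ draw $\max_{k\le T_d}M^j_k$ samples and use only as many as it needs. The constraints at these samples form a list $X_t$ of fixed length $r=O(\ln b)$, and the lists are independent and identically distributed (i.i.d.). Take $b>r$. A basis of a feasible linear program has at most $d$ elements. So the set $W(t)=\bigcup_jB^j(t)$ has at most $nd$ elements. It is determined by $X_1,\ldots,X_{t-1}$, and $W(t+1)\subseteq W(t)\cup X_t$.

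For an interval $I\subseteq[1,T_d]$ of rounds and a set $F$ of half-spaces, let $N(I,F)$ count the distinct costs $J(B^i(t+1))$ with $t\in I$ and $F\subseteq B^i(t+1)$. We claim that, conditionally on the lists preceding $I$,
\begin{equation}\label{eq:count}
\mathbb{E}\,N(I,F)\le(nd+5)^p\,T_p/b\qquad\text{whenever }|I|=T_p,\ |F|=d-p .
\end{equation}
For $p=0$ the basis must equal $F$, so $N(I,F)\le1$. For $p\ge1$, cut $I$ into $m=T_{p-1}^{4d}$ blocks of length $T_{p-1}$. A counted basis computed in a block $I'$ with first round $t'$ is of one of two kinds.

The first kind contains some $h\in W(t')\setminus F$, so its cost is counted by $N(I',F\cup\{h\})$. By induction, these bases contribute at most $nd\,(nd+5)^{p-1}T_p/b$ in expectation over all blocks.

The second kind consists of $F$ and the entries at a set $\Pi$ of at most $d$ positions in the lists of $I'$. There are at most $(rT_{p-1}+1)^d\le\sqrt m$ choices of $\Pi$. For fixed $\Pi$, the costs of the $m$ collections so formed, one for each block, are i.i.d. By Theorem~\ref{thm}(i), the distinct costs that node $i$ attains through $\Pi$ form a strictly increasing subsequence of them. We use the classical first-moment bound for such subsequences \citep{Hammersley}: one of length $\ell=4\sqrt m$ exists with probability at most
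\[
\binom m\ell\frac1{\ell!}\le\Bigl(\frac{e^2m}{\ell^2}\Bigr)^{\ell}\le2^{-\ell}\le\frac1m .
\]
The longest one therefore has expected length at most $5\sqrt m$, and the second kind contributes at most $5m\le5T_p/b$. Adding the two contributions proves \eqref{eq:count}.

By \eqref{eq:step}, the candidate of node $i$ is constant while its cost is. If the node does not stop within $T_d$ rounds, then $N([1,T_d],\emptyset)\ge T_d/(2nL+1)$. By \eqref{eq:count} and Markov's inequality, this has probability at most $(2nL+1)(nd+5)^d/b$, which tends to $0$ as $b\to\infty$. \hfill$\blacksquare$

\section{Conclusions}

The guarantees of randomized constraints consensus follow from one inequality between candidate points and one union bound over verifications. Confidence $1-\delta$ holds when the constant in the sample bound is at least $\ln\zeta(1.1)$, so replacing $2.3$ by $2.36$ suffices. With logarithmic sample sizes the algorithm stops almost surely. Our bound on the stopping time is only of qualitative interest, and a realistic one remains to be found.

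\end{document}
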